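# No Dimension Determines the Sample Complexity of Chain-of-Thought Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning final answers from chain-of-thought (CoT) demonstrations, for an arbitrary class of generators. We define the pair shattering dimension $D$ and show that the optimal sample complexity always lies between $\Omega(D/\varepsilon)$ and $O(D\log(1/\varepsilon)/\varepsilon)$. Our main result is that the logarithm is necessary: some classes require $\Omega(D\log(1/\varepsilon)/\varepsilon)$ examples for every learning rule, proper or improper. The logarithm persists on a single fixed distribution, where the best possible learning curve is $\log m/m$. Consequently, no dimension determines CoT sample complexity up to constant factors. We also show that teacher forcing is not universally optimal. At constant accuracy, its worst-case overhead is $\Theta(T'\log|\Sigma|)$ for traces of length $T'$ over an alphabet $\Sigma$.

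## 1 Introduction

A learner with CoT supervision sees entire reasoning traces but is judged only on the final answer (Joshi et al., 2025). In ordinary classification, one number determines how much data is needed. The optimal sample complexity is $\Theta(d/\varepsilon)$, where $d$ is the VC dimension for binary labels (Hanneke, 2016) and the DS dimension for general labels (Pabbaraju, 2026). The factor $\log(1/\varepsilon)$ in older bounds was a defect of particular algorithms or analyses.

Recent work shows that the same holds for reproducing the whole trace. Hanneke, Mehalel and Moran (2026) removed the dependence on the generation length. Li (2026) obtained the rate $d/\varepsilon$ in terms of the dimension $d$ of the next-token class, and Altabaa, Lafferty and Montasser (2026) obtained it by bagging for binary tokens. These bounds also apply to the final answer. They can be very loose for it, however, since answers may be easy to predict when traces are not. Altabaa, Montasser and Lafferty (2025) study this effect for a fixed input distribution.

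For the final-answer objective, Yang, Srebro and Li (2026) give an upper bound through a *trace shattering dimension* and a lower bound through an *answer shattering dimension*. They show that teacher forcing is essentially optimal for hard-attention Transformers. They ask whether it is optimal for every class, and whether the gap between their two dimensions can be closed. **Is there a dimension that determines CoT sample complexity, and does teacher forcing attain it?** We answer both questions negatively and quantify the failure.

**Optimal CoT Sample Complexity.** In Section 3 we show that the pair shattering dimension $D$ characterizes learnability, and that at constant confidence
$$D/\varepsilon\;\lesssim\; m(\varepsilon)\;\lesssim\; D\log(1/\varepsilon)/\varepsilon .$$
Both ends are attained, for every order of magnitude of $D$. The upper end is attained by a class that hides a clique in a tournament. For this class, one example suffices to beat chance on every distribution, yet every learner needs $\Omega(\log(1/\varepsilon)/\varepsilon)$ examples to reach error $\varepsilon$.

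The lower bound does not require the distribution to change with the sample size. In binary classification, the optimal distribution-dependent learning curve is always exponential, of order $1/m$, or arbitrarily slow (Bousquet et al., 2021). CoT supervision admits a further rate, $\log m/m$.

**The Price of Teacher Forcing.** In Section 4 we show that every teacher forcing rule learns from $\tilde O(DT'\log|\Sigma|/\varepsilon)$ examples, where $\tilde O$ hides a factor $\log(1/\varepsilon)$. On some classes, every proper learner needs $\Omega(DT'\log|\Sigma|/\varepsilon)$ examples, although $O(D/\varepsilon)$ suffice. The upper bound uses only the final answers, so teacher forcing can lose essentially the whole statistical benefit of the traces.

The main new ingredient is the tournament construction. The other arguments adapt known tools:

- Our dimension is modeled on one-inclusion graph dimensions (Haussler et al., 1994; Montasser et al., 2022; Attias et al., 2023).
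- The upper bound combines boosting (Freund and Schapire, 1997), the stability of boosting by resampling (da Cunha et al., 2025), and suffix voting (Aden-Ali et al., 2023).
- The separation for proper learners adapts the Cantor class of Daniely and Shalev-Shwartz (2014).

## 2 Preliminaries: CoT Learning and Pair Shattering

Throughout, $\Sigma$ is a finite alphabet containing $0$ and $1$. The letters $c,C$ denote positive absolute constants.

### 2.1 Chain-of-Thought Learnability

**Generators.** Let $\mathcal X\subseteq\Sigma^*$ be a prefix-free set of prompts. A generator $f:\Sigma^*\to\Sigma$, run autoregressively for $T'$ steps on $X\in\mathcal X$, produces a *trace* $\tau_f(X)\in\Sigma^{T'}$. The last token of the trace is the *answer* $a_f(X)$. Since $\mathcal X$ is prefix-free, every assignment of traces to prompts comes from some generator. We therefore describe generators by their traces.

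We allow $T'$ to depend on the prompt. A class has *fixed length* if all prompts have the same length and the same $T'$. This is the setting of Yang et al. (2026).

**Sample Complexity.** A learner for a class $\mathcal F$ receives $m$ examples $(X_i,\tau_f(X_i))$. The prompts are drawn independently from an unknown distribution $P$, and $f\in\mathcal F$ is unknown. The learner may be randomized. It outputs a predictor $h:\mathcal X\to\Sigma$, with error
$$\mathrm{err}(h)=\Pr_{X\sim P}[h(X)\ne a_f(X)].$$
Let $m_{\mathcal F}(\varepsilon,\delta)$ be the least $m$ for which some learner has error at most $\varepsilon$ with probability at least $1-\delta$, for all $P$ and $f$.

**Teacher Forcing.** A learner is *proper* if it always outputs $a_g$ for some $g\in\mathcal F$. It is a *teacher forcing rule* if, in addition, $g$ reproduces every training trace.

### 2.2 Complexity Measures

We first recall the two measures of Yang et al. (2026). Let $S$ be a set of prompts.

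- $S$ is *trace shattered* if there are reference traces on $S$ such that, for every subset of $S$, some generator matches them exactly on that subset.
- $S$ is *answer shattered* if all binary answer patterns on $S$ are realized by generators that agree on every earlier token of these traces.

The largest sizes of such sets are $\mathrm{TSdim}$ and $\mathrm{ASdim}$.

Our measure asks that an answer can often change without affecting the traces on the other prompts. For $X\in S$, call $f$ and $g$ *$X$-twins on $S$* if
$$a_f(X)\neq a_g(X)\qquad\text{and}\qquad \tau_f(Y)=\tau_g(Y)\ \text{ for all }Y\in S\setminus\{X\}.$$

**Definition 1 (Pair Shattering Dimension).** A finite set $S\subseteq\mathcal X$ is *pair shattered* if there is a nonempty finite list of generators in $\mathcal F$, with repetitions allowed, that has the following property. For every $X\in S$, disjoint pairs of $X$-twins on $S$ cover at least half of the list. The *pair shattering dimension* $D(\mathcal F)$ is the supremum of $|S|$ over such sets.

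An answer shattered set is pair shattered, so $\mathrm{ASdim}\le D$.

## 3 Sample Complexity of CoT Learning

### 3.1 Generic Bounds

**Theorem 2 (Generic Sample Complexity Bounds).** Let $D=D(\mathcal F)\ge2$. For all $\varepsilon,\delta\in(0,1/64]$,
$$c\,\frac{D+\log(1/\delta)}{\varepsilon}\;\le\; m_{\mathcal F}(\varepsilon,\delta)\;\le\; C\,\frac{D\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}.$$
The upper bound also holds for $D\le 1$. In particular, $\mathcal F$ is learnable if and only if $D<\infty$.

**Proof Sketch.** Fix a prior over generators. The mass that cannot be matched into $X$-twins equals the best advantage in predicting the answer on $X$ from the other traces. By the minimax theorem, finite $D$ therefore gives a weak learner that uses $2D$ examples.

We boost this learner on $n$ prompts for $O(\log(n/D))$ rounds. The outcome depends only on the $O(D\log(n/D))$ prompts drawn along the way, and this bounds the number of leave-one-out mistakes. For the lower bound, a learner that has not seen $X$ cannot distinguish two $X$-twins. Appendix B gives the proof. ∎

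### 3.2 Logarithmic Lower Bound

**Theorem 3 (The Logarithm Is Necessary).** Let $d\ge1$ and $\Sigma=\{0,1\}$.

1. For every $T'\ge16$ there is a fixed-length class $\mathcal F$ with generation length $T'$ and $d\le D(\mathcal F)\le Cd$ such that, for all $\varepsilon\le1/64$,
$$m_{\mathcal F}(\varepsilon,1/64)\;\ge\; c\,\frac d\varepsilon\,\min\{\log(1/\varepsilon),\ \log T'\}.$$
2. There is a single class $\mathcal F$, with prompt-dependent lengths and $d\le D(\mathcal F)\le Cd$, such that for all $\varepsilon\le1/64$,
$$m_{\mathcal F}(\varepsilon,1/64)=\Theta\big(d\log(1/\varepsilon)/\varepsilon\big).$$
3. For the class in part 2, there is one distribution $P$ on which every learner has a target $f\in\mathcal F$ with
$$\mathbb E[\mathrm{err}(h_m)]\;\ge\;\frac{d\ln m}{50\,m}\qquad\text{for infinitely many }m.$$
Here $h_m$ is the output on $m$ examples. Conversely, some learner has expected error $O(d\log m/m)$ for all distributions and targets.

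**Proof Sketch.** We describe one block of the construction, with $d=1$.

**Step 1: A Clique in a Tournament.** The prompts are $n$ vertices. A generator consists of a set $E$ of vertices and a directed graph. Two vertices of $E$ are joined in both directions, and every other pair is joined in exactly one direction. The trace on $X$ lists the out-neighbors of $X$, and the answer is $\mathbf 1[X\in E]$.

**Step 2: One Example Beats Chance.** The example at $Y$ reveals whether $Y\in E$ and whether $Y\to X$. We turn these two bits into a bet on whether $X\in E$. The bets are chosen so that, for any two vertices, their bets on each other have total gain exactly $2/7$. This gives a weak learner for every distribution, and hence $D=O(1)$ regardless of $n$.

**Step 3: Logarithmically Many Answers Stay Hidden.** Remove a vertex $X$ from $E$ and delete its arcs into $E$. This changes the answer on $X$ and changes no other trace. So a generator with $|E|=k$ has twins in $k$ different directions. When $n=4^k$, such generators are at least as numerous as those with $|E|=k-1$. Under the uniform prior on these two kinds, about $k$ answers are therefore unpredictable from the other traces. With $n/2$ examples, the error is $\Omega(k/n)=\Omega(\log n/n)$.

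**Putting It Together.** We use one block for each $k$, and let each trace also reveal the contents of all smaller blocks. This keeps the dimension bounded while allowing one target to be hard at infinitely many scales. Appendix C gives the full construction. ∎

**Corollary 4 (No Characterizing Dimension).** There are no functions $\dim(\cdot)$ and $\varphi(\cdot)$ such that
$$c\,\dim(\mathcal F)\,\varphi(\varepsilon)\;\le\; m_{\mathcal F}(\varepsilon,1/64)\;\le\; C\,\dim(\mathcal F)\,\varphi(\varepsilon)$$
for all fixed-length classes with $D(\mathcal F)\ge2$ and all $\varepsilon\le1/64$.

The corollary follows by comparing Theorem 3 with the classes of the next section, whose rate is $1/\varepsilon$. See Appendix D.3.

## 4 The Price of Teacher Forcing

We now compare teacher forcing with the best learner for the same class.

**Theorem 5 (Teacher Forcing).** Consider fixed-length classes with generation length $T'$, and let $\varepsilon,\delta\le1/64$.

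1. If $D=D(\mathcal F)\ge1$, every teacher forcing rule has sample complexity at most
$$C\,\frac{D\,T'\log|\Sigma|\,\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}.$$
The same holds for every proper rule that matches only the training answers.
2. For all $d\ge1$, $T'\ge3$ and $\Sigma$, there is a class with
$$\mathrm{ASdim}=0,\qquad d\le D\le4d,\qquad \mathrm{TSdim}\ge c\,d\,T'\log|\Sigma| .$$
It satisfies $m_{\mathcal F}(\varepsilon,\delta)\le C(d+\log(1/\delta))/\varepsilon$. Every proper learner for it needs at least $c\,d\,T'\log|\Sigma|/\varepsilon$ examples.

**Proof Sketch.** For part 1, a constant number of boosting rounds recovers most answers on any finite set from $O(D)$ traces. These traces carry $O(DT'\log|\Sigma|)$ bits, which limits the number of answer patterns.

For part 2, the answers are $1$ on a hidden half of the prompts, and each positive trace names that half. An improper learner can answer $0$ until it sees a positive example. A proper learner must commit to some half, even when all its examples are negative. Appendix D gives the proof. ∎

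Thus, at constant accuracy and confidence, the worst-case ratio between teacher forcing and the optimal learner is $\Theta(T'\log|\Sigma|)$, however ties are broken. Part 2 also shows that $\mathrm{ASdim}$ and $\mathrm{TSdim}$ can both be arbitrarily far from the true sample complexity on the same class.

## 5 Discussion

**Relation to Optimal Boosting.** When the weak hypotheses come from a class of bounded VC dimension, boosting attains the rate $1/\varepsilon$ (Larsen and Ritzert, 2022). In our construction a weak hypothesis is read from a trace, and it can depend on an arbitrary subset of the prompts. The VC dimension of our next-token class also grows with $T'$, so Theorem 3 is consistent with the length-independent bound of Li (2026).

**Transformers.** Our hard classes are combinatorial. They do not affect the worst-case bounds of Yang et al. (2026) for hard-attention Transformers. They show that the optimality of teacher forcing there is a property of that family. We do not address softmax attention.

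**Open Problems.** (1) We have not determined the worst-case dependence on $T'$ when $T'$ is fixed and $\varepsilon\to0$. Theorem 3 shows that the overhead over $D/\varepsilon$ can be $\Omega(\log T')$. Lemma 11 and Theorem 1 of Altabaa et al. (2026), applied to the answer class, bound it by $O(T'\log|\Sigma|)$. (2) Can a learnable class have a rate strictly between $1/\varepsilon$ and $\log(1/\varepsilon)/\varepsilon$?

## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
- A. Altabaa, J. Lafferty, O. Montasser. Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597, 2026.
- A. Altabaa, O. Montasser, J. Lafferty. CoT information: improved sample complexity under chain-of-thought supervision. NeurIPS, 2025.
- A. Antos, G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 1998.
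- I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. NeurIPS, 2023.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. STOC, 2021.
- A. da Cunha, K. G. Larsen, M. Ritzert. Boosting, voting classifiers and randomized sample compression schemes. ALT, 2025.
- A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.
- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.
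- S. Hanneke, I. Mehalel, S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
- D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- N. Joshi et al. A theory of learning with autoregressive chain of thought. COLT, 2025.
- K. G. Larsen, M. Ritzert. Optimal weak to strong learning. NeurIPS, 2022.
- Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
- O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning: a generic minimax optimal learner and characterization. NeurIPS, 2022.
- C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv preprint, 2026.
- C. Yang, N. Srebro, Z. Li. Tight sample complexity of Transformers. arXiv:2606.09731, 2026.

## Appendix A Technical Preliminaries

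### A.1 Leave-One-Out Rules

For finite $U\subseteq\mathcal X$, let $V_U=\{(\tau_f(X))_{X\in U}:f\in\mathcal F\}$. This set is finite. For $X\in U$, an *$X$-line* is a maximal subset of $V_U$ whose members agree outside $X$.

A *leave-one-out rule* on $U$ assigns an answer to every $X$-line, for every $X\in U$. It makes a *mistake* on $v\in V_U$ at $X$ if the answer assigned to the $X$-line of $v$ differs from the answer of $v$ at $X$. Let $\Lambda(n)$ be the least number such that every $U$ with $|U|\le n$ has a rule with at most $\Lambda(n)$ mistakes on each $v\in V_U$.

**Lemma 6.** If $S$ is pair shattered, then $\Lambda(|S|)\ge|S|/4$.

*Proof.* Two $X$-twins lie in the same $X$-line, so any rule errs on at least one of them. For each $X\in S$, the rule therefore errs on at least a quarter of the witnessing list. Sum over $X$ and average over the list. ∎

### A.2 From Leave-One-Out to PAC Bounds

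The following argument is due to Aden-Ali et al. (2023). We include it because our examples carry traces.

**Lemma 7.** For every $n\ge1$ there is a learner using $2n$ examples such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$ its error is at most
$$\frac{8\,(\Lambda(2n)+\ln(2/\delta))}{n}.$$

*Proof.* Write $\Lambda=\Lambda(2n)$, and fix a rule with at most $\Lambda$ mistakes for each $U$ with $|U|\le2n$. Define a predictor $g_t$ from the first $t$ examples as follows. On a prompt that occurs among them, it copies the answer. On a new prompt $X$, it applies the rule for the set consisting of $X$ and the observed prompts.

This predictor does not depend on the order of the examples. On any realizable sequence of at most $2n$ examples, it mispredicts at most $\Lambda$ of them when trained on the others.

For $n<t\le2n$, let $\xi_t$ indicate that $g_{t-1}$ errs on example $t$, and let $r_t=\mathrm{err}(g_{t-1})$.

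First condition on the multiset of the first $t$ examples and on all later examples. This determines $\xi_s$ for all $s>t$. By exchangeability, $\xi_t=1$ has conditional probability at most $\Lambda/n$. Applying this for $t=n+1,\dots,2n$ in turn gives
$$\mathbb E\,e^{\sum_t\xi_t}\le\big(1+(e-1)\Lambda/n\big)^n\le e^{2\Lambda}.$$

Next condition on the first $t-1$ examples. The conditional expectation of $e^{-\xi_t}$ is $1-(1-1/e)r_t\le e^{-r_t/2}$. Hence
$$\mathbb E\,e^{\sum_t(r_t/2-\xi_t)}\le1 .$$

Apply Markov's inequality to both displays. With probability at least $1-\delta$, we get $\sum_t r_t\le4\Lambda+4\ln(2/\delta)$. The plurality vote of $g_n,\dots,g_{2n-1}$ errs only where at least half of these predictors err. Its error is therefore at most $\frac2n\sum_t r_t$. ∎

We also use the following theorem of Blumer et al. (1989). Suppose a family of subsets of a countable set has VC dimension $G$, and let $\varepsilon,\delta\le1/2$. Then an i.i.d. sample of size at least $C(G\log(1/\varepsilon)+\log(1/\delta))/\varepsilon$ meets every member of probability greater than $\varepsilon$, except with probability $\delta$.

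## Appendix B Proof of the Generic Sample Complexity Bounds (Theorem 2)

### B.1 From Pair Shattering to Weak Learning

A *bet* is a vector $p\in[0,1]^\Sigma$ with $\sum_bp(b)\le1$. Its *score* against the true answer $a$ is
$$p(a)-\sum_{b\ne a}p(b)\in[-1,1].$$

A *$(q,\gamma)$-weak rule* maps a multiset of $q$ examples and a prompt to a bet, with the following guarantee. Take any $f\in\mathcal F$ and any prompts $X_0,\dots,X_q$, not necessarily distinct. Bet on each $X_i$ using the other $q$ examples. Then the average of the $q+1$ scores is at least $\gamma$.

By exchangeability, such a rule has expected score at least $\gamma$ whenever the training and test prompts are i.i.d.

**Lemma 8.** If $1\le D<\infty$, there is a $(2D,1/4)$-weak rule.

*Proof.* Fix a finite set $U$. We claim that one can assign a bet to each $X$-line, for each $X\in U$, so that every $v\in V_U$ has total score at least $(|U|-D)/2$.

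The assignments form a compact convex set, and the total score is linear in the assignment. By the minimax theorem, it suffices to achieve the bound on average under each distribution $\mu$ on $V_U$. By continuity, we may take $\mu$ rational.

For an $X$-line $\ell$, let $\mu(\ell,a)$ be the mass of its members with answer $a$ at $X$. The best expected score at $X$ is
$$A_X=\sum_{\ell}\Big(2\max_a\mu(\ell,a)-\mu(\ell)\Big)_+ .$$

Represent $\mu$ by a list in which all multiplicities are even. Consider a line with $M$ list entries, of which $M_1$ have the most common answer.

- If $M_1\le M/2$, sort the entries by answer and pair entry $i$ with entry $i+M/2$. All entries are then paired with twins.
- If $M_1>M/2$, pair each of the other entries with an entry having the most common answer. This leaves $2M_1-M$ entries unpaired.

So disjoint $X$-twins cover a fraction $1-A_X$ of the list. Twins on $U$ remain twins on any subset containing $X$. Hence $\{X:A_X\le1/2\}$ is pair shattered and has at most $D$ elements. This gives $\sum_XA_X\ge(|U|-D)/2$ and proves the claim.

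Now let $q=2D$. If the test prompt occurs among the training examples, bet everything on its known answer. Otherwise, use the assignment for the set formed by the test and training prompts.

Consider $q+1$ prompts with support $U$. Each position holding a repeated prompt scores $1$, which is the largest possible score. The total score is therefore at least
$$\frac{|U|-D}{2}+(q+1-|U|)\;\ge\;\frac{q+1-D}{2}\;\ge\;\frac{q+1}{4}. \qquad∎$$

### B.2 Boosting with Shared Randomness

Fix a $(q,\gamma)$-weak rule with $0<\gamma\le1$, a set $U$ of $n$ prompts, and $v\in V_U$. Let $\omega=(\omega_{t,i,X})$ be independent exponential random variables of mean $1$. The *run on $v$* starts with weights $w_1\equiv1$ on $U$. For $t=1,\dots,R$, it does the following.

1. For $i=1,\dots,q$, draw the prompt that minimizes $\omega_{t,i,X}/w_t(X)$. Given the past, these draws are independent, with probabilities proportional to $w_t$.
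2. Give the drawn prompts and their traces under $v$ to the weak rule. Let $p_{t,X}$ be its bet on $X$, and let $s_t(X)$ be the score of that bet.
3. Set $w_{t+1}(X)=w_t(X)\,e^{-\gamma s_t(X)/2}$.

The *vote* at $X$ is an answer $b$ maximizing $\sum_tp_{t,X}(b)$. All ties are broken in a fixed order.

**Lemma 9.** The expected number of incorrect votes is at most $ne^{-\gamma^2R/4}$. Moreover,
$$\Lambda(n)\le12\,q\,\gamma^{-2}\ln(e+n/q).$$

*Proof.* Let $\Phi_t=\sum_Xw_t(X)$. We have $e^{-x}\le1-x+x^2$ for $|x|\le1$. Together with the weak guarantee for the distribution $w_t/\Phi_t$, this gives
$$\mathbb E[\Phi_{t+1}\mid\text{rounds before }t]\le\Phi_t\,(1-\gamma^2/2+\gamma^2/4).$$
If the vote at $X$ is incorrect, then $\sum_ts_t(X)\le0$, so $w_{R+1}(X)\ge1$. The first claim follows.

For the second claim, fix $\omega$. Let $v$ and $v'$ lie in the same $X$-line, and suppose that neither run ever draws $X$. We show by induction on $t$ that the two runs have the same weights outside $X$. If this holds at round $t$, each draw in that round is the minimizer over $U\setminus\{X\}$ in both runs, so the draws agree. The drawn traces then agree, and so do all the bets. The answers agree outside $X$, so the updated weights agree there too. In particular, the two runs have the same vote at $X$.

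Assign this common vote to the $X$-line. If every member of the line draws $X$, assign a fixed default answer. The resulting rule errs on $v$ at $X$ only if the run on $v$ draws $X$ or has an incorrect vote at $X$. Its expected number of mistakes on $v$ is therefore at most $qR+ne^{-\gamma^2R/4}$.

Finally, assign to each line its most likely answer over $\omega$. Wherever this deterministic rule errs, the random rule errs with probability at least $1/2$. So the number of mistakes at most doubles. With $R=\lceil4\gamma^{-2}\ln(e+n/q)\rceil$, it is at most $2q(R+1)$, which gives the stated bound. ∎

### B.3 Upper Bound

If $D=0$, all generators give the same answers and no examples are needed. Otherwise, Lemmas 8 and 9 give $\Lambda(2n)\le384D\ln(e+n/D)$. By Lemma 7, with $2n$ examples and with probability at least $1-\delta$,
$$\mathrm{err}(h)\le C\,\frac{D\ln(e+n/D)+\ln(2/\delta)}{n}. \tag{1}$$
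This is at most $\varepsilon$ once $n\ge C'(D\log(1/\varepsilon)+\log(1/\delta))/\varepsilon$, for a large enough absolute constant $C'$.

### B.4 Lower Bound

We follow Ehrenfeucht et al. (1989). Let $S$ be pair shattered, with $|S|=s\ge2$. Put mass $1-16\varepsilon$ on one prompt $X_0\in S$ and spread the rest uniformly over $S\setminus\{X_0\}$. Draw the target uniformly from the witnessing list.

Suppose $m\le(s-1)/(32\varepsilon)$. Then each $X\ne X_0$ is unseen with probability at least $1/2$, independently of the target. When $X$ is unseen, $X$-twins produce the same sample, so the learner errs at $X$ with probability at least $1/4$.

The error on $S\setminus\{X_0\}$ thus has mean at least $2\varepsilon$, and it never exceeds $16\varepsilon$. It therefore exceeds $\varepsilon$ with probability at least $1/15>\delta$. Hence $m_{\mathcal F}(\varepsilon,\delta)>(s-1)/(32\varepsilon)$.

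For the confidence term, take $X\in S\setminus\{X_0\}$ and a pair of $X$-twins. Put mass $2\varepsilon$ on $X$ and the rest on $X_0$. For one of the two targets, the learner fails with probability at least $\frac12(1-2\varepsilon)^m\ge\frac12e^{-4\varepsilon m}$. Hence $m\ge\ln(1/(2\delta))/(4\varepsilon)$. ∎

## Appendix C Proof of the Logarithmic Lower Bound (Theorem 3)

### C.1 The Construction

**States.** Let $B$ be a finite set. A *state* on $B$ consists of a set $E\subseteq B$ and a loopless directed graph on $B$, such that for distinct $X,Y\in B$:

- if $X,Y\in E$, both arcs $X\to Y$ and $Y\to X$ are present;
- otherwise, exactly one of these two arcs is present.

**One Copy.** Fix $K\in\{1,2,\dots\}\cup\{\infty\}$. Take disjoint blocks $B_k$ of $4^k$ prompts each, for the integers $0\le k\le K$. The single prompt in $B_0$ is a *dummy*, whose trace is always all zeros.

A generator in the class $\mathcal G_K$ chooses an arbitrary state on every block $B_k$ with $k\ge1$. Its trace on $X\in B_k$ consists of three parts, in this order:

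1. the states on $B_1,\dots,B_{k-1}$, written as indicator vectors and adjacency matrices;
2. the indicator vector of the out-neighbors of $X$ in $B_k$;
3. the answer $\mathbf 1[X\in E]$, where $E$ belongs to the state on $B_k$.

This binary string has length at most $16^k$.

**The Class.** Let $\mathcal F_{d,K}$ be the product of $d$ copies of $\mathcal G_K$ on disjoint sets of prompts. That is, a generator chooses a member of $\mathcal G_K$ separately on each copy. *Level $k$* is the union of the $d$ copies of $B_k$.

For part 1, take $K=\lfloor\log_{16}T'\rfloor$. Encode the prompts as binary strings of equal length, and pad the traces on the left to length $T'$. For parts 2 and 3, take $K=\infty$ and any prefix-free encoding of the prompts.

### C.2 The Dimension Is $\Theta(d)$

We give a $(1,1/7)$-weak rule for $\mathcal G_K$. Represent a bet by a number $\beta\in[-1,1]$. It places mass $\beta$ on answer $1$ if $\beta\ge0$, and mass $|\beta|$ on answer $0$ otherwise. Its score is $\beta$ if the true answer is $1$, and $-\beta$ if the true answer is $0$.

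Let $Y$ be the training prompt and $X$ the test prompt. If $X=Y$, or if $X$ lies in a smaller block than $Y$, the answer on $X$ is known and we bet everything on it. If $X$ lies in a larger block, we bet $0$. For distinct prompts in the same block, we bet as follows.

| | $Y\to X$ present | $Y\to X$ absent |
|---|---|---|
| $Y\in E$ | $1/7$ | $-1$ |
| $Y\notin E$ | $-5/7$ | $3/7$ |

Both inputs to this table can be read from the trace on $Y$.

We must check that the two scores of any pair of prompts sum to at least $2/7$. The sum is $2$ for equal prompts, and $1$ for prompts in different blocks. Up to symmetry, four cases remain.

| Case | Score on $X$ | Score on $Y$ |
|---|---|---|
| $X,Y\in E$ | $1/7$ | $1/7$ |
| $X,Y\notin E$ and $X\to Y$ | $-3/7$ | $5/7$ |
| $X\in E$, $Y\notin E$ and $X\to Y$ | $3/7$ | $-1/7$ |
| $X\in E$, $Y\notin E$ and $Y\to X$ | $-5/7$ | $1$ |

Each row sums to $2/7$, as required.

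By Lemmas 6 and 9, a set of size $s$ that is pair shattered by $\mathcal G_K$ satisfies $s/4\le588\ln(e+s)$. Hence $D(\mathcal G_K)\le C$, uniformly in $K$.

If $\mathcal F_{d,K}$ pair shatters $S$, then $\mathcal G_K$ pair shatters the part of $S$ in each copy. So $D(\mathcal F_{d,K})\le Cd$.

Conversely, choose one prompt of $B_1$ in each copy, along with two members of $\mathcal G_K$ that answer it differently. The $2^d$ combinations witness that these $d$ prompts are pair shattered. So $D(\mathcal F_{d,K})\ge d$.

### C.3 Hidden Answers

Define a prior $\pi$ on $\mathcal F_{d,K}$ by choosing the states on all blocks independently. On each copy of $B_k$, the state is uniform among those with $|E|\in\{k-1,k\}$. Let $M_k(h)$ be the number of prompts of level $k$ on which $h$ errs.

**Lemma 10.** Fix a distribution $P$, a sample size and a level $k\ge1$. Suppose that for each $X$ of level $k$, with probability at least $\rho$ the sample contains neither $X$ nor any prompt of a higher level. Then, for a target drawn from $\pi$, every learner satisfies
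$$\mathbb E\,M_k(h)\ge\rho\,dk/2 .$$

*Proof.* Let $n=4^k$. The number of states on $B_k$ with $|E|=j$ is
$$N_j=\binom nj\,2^{\binom n2-\binom j2}.$$
Therefore
$$\frac{N_k}{N_{k-1}}=\frac{n-k+1}{k\,2^{k-1}}\ge1 .$$

Fix $X$ of level $k$. Given a state on its block with $|E|=k$ and $X\in E$, remove $X$ from $E$ and delete all arcs from $X$ into $E$. The result is a state with $|E|=k-1$. This map is injective, since the deleted arcs can be restored.

The map flips the answer on $X$. It leaves the out-neighbors and the answer of every other vertex unchanged. So it changes no trace other than the trace on $X$ and traces of higher levels. We obtain $(k/n)N_k$ disjoint pairs of states in this way.

The sampled prompts are independent of the target. Condition on them, on the learner's randomness, and on the states of all other blocks. If the sample avoids $X$ and all higher levels, the learner makes the same prediction at $X$ on both members of each pair. It then errs at $X$ with conditional probability at least
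$$\frac{(k/n)N_k}{N_k+N_{k-1}}\ge\frac{k}{2n}.$$
Multiply by $\rho$ and sum over the $dn$ prompts of level $k$. ∎

**Truncation.** To use this bound on an expectation, we need $M_k$ to be bounded. Given $h$, define $\tilde h$ on level $k$ as follows. If $h$ predicts $1$ on at most $2dk$ prompts of that level, let $\tilde h=h$. Otherwise let $\tilde h=0$.

A target in the support of $\pi$ has at most $dk$ positive prompts at level $k$. In the first case, $M_k(\tilde h)\le3dk$. In the second, $M_k(\tilde h)\le dk<M_k(h)$. Thus
$$M_k(\tilde h)\le\min\{M_k(h),\,3dk\}. \tag{2}$$
Lemma 10 applies to $\tilde h$, since it is also the output of a learner.

### C.4 Proof of Parts 1 and 2

Set
$$k=\min\big\{K,\ \lfloor\log_4(1/(16\varepsilon))\rfloor\big\}\ge1,\qquad n=4^k,\qquad \alpha=16n\varepsilon/k\le1 .$$
Let $P$ spread mass $\alpha$ uniformly over level $k$ and put the rest on a dummy. Each prompt of level $k$ then has mass $16\varepsilon/(dk)$.

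Suppose that a learner achieves error at most $\varepsilon$ with probability at least $63/64$ from $m\le dk/(32\varepsilon)$ examples. Each prompt of level $k$ is unseen with probability at least $1/2$, and higher levels are never sampled. Lemma 10 gives $\mathbb EM_k(\tilde h)\ge dk/4$.

On the other hand, $\mathrm{err}(h)\le\varepsilon$ implies $M_k(h)\le dk/16$. By (2),
$$\mathbb EM_k(\tilde h)\le\frac{dk}{16}+\frac{3dk}{64}<\frac{dk}{4},$$
a contradiction. Hence $m_{\mathcal F}(\varepsilon,1/64)>dk/(32\varepsilon)$.

This proves part 1 and the lower bound in part 2. The upper bound in part 2 follows from Theorem 2.

### C.5 Proof of Part 3

We pass to a fixed target by the Fatou argument of Antos and Lugosi (1998) and Bousquet et al. (2021).

For $j\ge1$, let $k_j=3^j$ and $m_j=d\,16^{k_j}/2$. Let $P$ spread mass $4^{-k_j}$ uniformly over level $k_j$ for each $j$, and put the remaining mass on a dummy.

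Each prompt of level $k_j$ has mass $1/(2m_j)$, and the higher levels have total mass at most $2\cdot64^{-k_j}$. With $m_j$ examples, Lemma 10 therefore applies at level $k_j$ with
$$\rho=\tfrac12-d\,4^{-k_j},$$
which is at least $1/4$ for all large $j$.

Fix a learner, and define
$$e_j(f)=\frac{\mathbb E\big[M_{k_j}(\tilde h_{m_j})\mid f\big]}{d\,k_j},$$
where the truncation is at level $k_j$. By (2), $0\le e_j(f)\le3$ on the support of $\pi$. By Lemma 10, $\mathbb E_{f\sim\pi}\,e_j(f)\ge1/8$ for all large $j$.

The reverse Fatou lemma gives $\mathbb E_{f\sim\pi}\limsup_je_j(f)\ge1/8$. So some target $f$ in the support of $\pi$ has $\limsup_je_j(f)\ge1/8$. For this target, (2) gives
$$\mathbb E[\mathrm{err}(h_{m_j})]\ge\frac{d\,k_j\,e_j(f)}{2m_j}.$$
Since $k_j/\ln m_j\to1/\ln16$ and $16\ln16<50$, the claimed lower bound holds for infinitely many $j$.

For the matching upper bound, note that the learner of Lemma 7 does not depend on $\delta$. Integrating (1) over $\delta$ gives expected error $O(d\log m/m)$. ∎

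## Appendix D Proof of the Teacher Forcing Bounds (Theorem 5)

### D.1 Upper Bound

The *graph dimension* $G$ of the answer class is the largest size of a set $U$ with the following property. There are labels $y:U\to\Sigma$ such that every subset of $U$ equals $\{X\in U:a_f(X)\ne y(X)\}$ for some $f\in\mathcal F$.

**Lemma 11.** If $D\ge1$, then $G\le C\,D\,T'\log|\Sigma|$.

*Proof.* Let $U$ and $y$ be as above, with $|U|=n$. For each of the $2^n$ subsets, choose a generator that realizes it. Run the procedure of Appendix B.2 on its traces, with $q=2D$, $\gamma=1/4$ and $R=256$. By Lemma 9, some outcome of the run has at most $e^{-4}n<n/50$ incorrect votes.

The votes are determined by $R$ multisets of $q$ examples each. The number of possible vote vectors is therefore at most
$$\left(\binom{n+q}{q}|\Sigma|^{T'q}\right)^{R}\le\Big(e\,(1+n/q)\,|\Sigma|^{T'}\Big)^{qR}.$$
Each vote vector determines the subset up to $n/50$ positions. A Hamming ball of that radius has at most $2^{n/2}$ elements. Hence
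$$\frac nq\le2R\,\log_2\!\Big(e\,(1+n/q)\,|\Sigma|^{T'}\Big),$$
which implies $n\le C\,q\,T'\log|\Sigma|$. ∎

Fix a target $f$. The error sets $\{X:a_g(X)\ne a_f(X)\}$, for $g\in\mathcal F$, form a family of VC dimension at most $G$. If $g$ matches all training answers, its error set misses the sample. Part 1 now follows from the theorem of Blumer et al. stated in Appendix A.2.

### D.2 Lower Bound

**The Class.** Let $N=2\lfloor(T'-1)\log_2|\Sigma|/2\rfloor\ge2$. Since $\binom N{N/2}<|\Sigma|^{T'-1}$, we can give each subset of $[N]$ of size $N/2$ its own nonzero name in $\Sigma^{T'-1}$.

The prompts consist of a dummy and $d$ blocks of size $N$. A generator chooses a subset $A_b$ of size $N/2$ in each block $b$. On a prompt in $A_b$, its trace is the name of $A_b$ followed by the answer $1$. On every other prompt, its trace is $0^{T'}$.

**An Improper Learner.** Consider the following leave-one-out rule. If another prompt in the same block is positive, read $A_b$ from its trace and answer correctly. Otherwise answer $0$. This rule makes at most one mistake per block, so $\Lambda(n)\le d$ for all $n$. Lemma 7 gives
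$$m_{\mathcal F}(\varepsilon,\delta)\le C(d+\log(1/\delta))/\varepsilon .$$

**The Dimensions.** Lemma 6 gives $D\le4d$. A set with one prompt from each block is pair shattered, so $D\ge d$.

Traces with different answers have different prefixes, so $\mathrm{ASdim}=0$. A set with $N/2$ prompts from each block is trace shattered, using the reference trace $0^{T'}$. So $\mathrm{TSdim}\ge dN/2$.

**Proper Learners.** Choose the sets $A_b$ independently and uniformly. Let $P$ put mass $1-8\varepsilon$ on the dummy and spread the rest uniformly over the $dN/2$ negative prompts in the blocks. All training traces are then zero.

Let $O_b$ be the set of observed prompts in block $b$. Given the sample, $A_b$ is uniform among the subsets of size $N/2$ that avoid $O_b$. Each prompt of that block therefore lies outside $A_b$ with conditional probability at least
$$\frac{N/2-|O_b|}{N-|O_b|}\ge\frac12-\frac{|O_b|}{N}.$$

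A proper learner outputs sets $A'_b$ of size $N/2$. If $m\le dN/(64\varepsilon)$, then $\mathbb E\sum_b|O_b|\le8\varepsilon m\le dN/8$. Hence
$$\mathbb E\sum_b|A'_b\setminus A_b|\ge\frac{dN}{4}-\frac12\,\mathbb E\sum_b|O_b|\ge\frac{3dN}{16}.$$

Each prompt counted in this sum is misclassified and has mass $16\varepsilon/(dN)$. So the error has mean at least $3\varepsilon$. It never exceeds $8\varepsilon$, so it exceeds $\varepsilon$ with probability at least $2/7>\delta$. By averaging, this holds for some fixed choice of the sets $A_b$. Since $N\ge c\,T'\log|\Sigma|$, part 2 follows. ∎

### D.3 Proof of Corollary 4

If such functions existed, then for each $\varepsilon$ the ratio
$$\frac{m_{\mathcal F}(\varepsilon,1/64)}{m_{\mathcal F}(1/64,1/64)}$$
would be the same, up to an absolute constant factor, for all fixed-length classes with $D\ge2$.

Take $d=2$. For the class of Theorem 5(2), the ratio is at most $C/\varepsilon$. For the class of Theorem 3(1) with $T'\ge1/\varepsilon$, the denominator is at most an absolute constant by Theorem 2. Its ratio is therefore at least $c\log(1/\varepsilon)/\varepsilon$. Letting $\varepsilon\to0$ gives a contradiction. ∎
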